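\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\Ex}{\mathop{\bf E\/}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathcal{F}}

\title{Beating Grover Requires Large Memory:\\
Quantum Time-Space Lower Bounds for 3-SUM\\ and Zero-Weight Triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the polynomial advantage of quantum walks over Grover search
disappears, for a large class of decision problems, when memory is subpolynomial.

More precisely, let $\F$ be a family of $M$ sets of input positions, each of
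constant size at least~3, such that any two positions lie together in at most
$\Delta$ of the sets. The input assigns to each position an element of a large
abelian group, and the task is to decide whether the elements in some set of $\F$
sum to zero. We show that every quantum algorithm for this task, with $T$ queries
and $S$ qubits of memory, satisfies
$T\cdot S\geq \sqrt{M/\Delta}\cdot M^{-o(1)}$.
For $\Delta=1$ and subpolynomial memory, this matches Grover search.

In particular, with subpolynomial memory, the quantum query complexity of finding
a zero-weight triangle in an $n$-vertex graph is $n^{3/2\pm o(1)}$, and that of
Convolution-3SUM is $n^{1\pm o(1)}$. With unrestricted memory, $O(n^{9/7})$ and
$O(n^{3/4})$ queries suffice, respectively. For 3-SUM, and for $m$-SUM with any
fixed $m\geq 3$, we obtain $T\cdot S\geq n^{1-o(1)}$.
The algorithm may read the input repeatedly and in superposition, and may apply
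arbitrary quantum channels between queries.
\end{abstract}

\section{Introduction}

There are two standard quantum algorithms for finding a triangle of total weight
zero in an edge-weighted graph on $n$ vertices. Grover search over all
triangles~\cite{Grover} makes $O(n^{3/2})$ queries and keeps only one triangle in
memory. Algorithms based on quantum walks make as few as $O(n^{9/7})$
queries~\cite{LMS}, and keep polynomially many edge weights in memory.

We show that any polynomial improvement over the first algorithm requires
polynomial memory. The same holds for every problem that asks for a zero sum
among sets of constant size at least~3, any two of which share at most one position.

\subsection{Quantum Algorithms}

Ambainis's quantum walk~\cite{Ambainis} solves $m$-SUM, the problem of deciding
whether $m$ out of $n$ given group elements sum to zero, with $O(n^{m/(m+1)})$
queries. Belovs and \v{S}palek proved that this is optimal~\cite{BS}. The bound
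$O(n^{9/7})$ for zero-weight triangles is also optimal, up to a logarithmic factor,
by a theorem of Belovs and Rosmanis~\cite{BR}. These lower bounds take no account
of memory. Whether algorithms of this type need their large quantum memory is a
long-standing question. Its best-known case is element
distinctness~\cite[Problem~3]{Aaronson}.

Three recent works are closest to ours. Hao, Huang and Liu~\cite{HHL} introduced
a search problem with a short output, nested collision finding, for which the
optimal query complexity cannot be attained in small space. Gao, Ji and
Xie~\cite{GJX} constructed a total Boolean function whose quantum advantage
vanishes in small space. Magniez and Zur~\cite{MZ} proved tight tradeoffs for
collision finding and element distinctness, for the restricted class of
label-symmetric algorithms. We are not aware of a published tight space-dependent
query bound, against unrestricted quantum algorithms, for any of the standard
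problems solved by quantum walks.

\subsection{Computational Complexity}

Our starting point is Raz's theorem that learning parities takes either quadratic
memory or exponentially many samples~\cite{Raz}. Raz points out the feature of
his model that makes such a bound possible: a sample that is not stored is lost.
When the input can be read again, far less is known. The time-segmentation method
of Borodin and Cook~\cite{BC} and its quantum versions~\cite{KSW,HM} measure
progress by the number of outputs produced, and do not apply to decision problems.
For classical branching programs computing a function in $P$, the known
time-space lower bounds exceed the input length by at most polylogarithmic factors
(see~\cite{BSSV}).

We work in the model where the input can be read again. The difficulty there is
that a small memory may depend on a large part of the input. For example, it may
hold the sum of many input values, from which any one of them can be recovered by
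reading the others. Our main technical contribution is a way to show that, during
the next $k$ queries, an arbitrary $S$-qubit state is essentially no more useful
than a state of degree about $kS$ in the input. We apply this at every time scale.

\begin{remark} \label{rem:limits}
Our method does not settle element distinctness or collision finding. It needs any
two values in a planted solution to be independent, which fails for solutions of
size~2. Also, we do not claim that $n^{1-o(1)}$ is tight for 3-SUM. Since our model
contains classical branching programs, a bound of $n^{1+\epsilon}$ would resolve
the classical problem described above.
\end{remark}

\subsection{Our Result}

\subsubsection*{Zero-Sum Problems}

Let $\F$ be a family of subsets of a finite set $I$, and let $G$ be a finite abelian
group. In the \emph{zero-sum problem} for $\F$, the input is $x\in G^I$, and the task
is to decide whether $\sum_{i\in e}x_i=0$ for some $e\in\F$. We say that $\F$ has
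\emph{codegree at most} $\Delta$ if any two distinct elements of $I$ lie together in
at most $\Delta$ sets of $\F$.

\subsubsection*{Main Result}

\begin{theorem} \label{thm:1}
Fix $m\geq 3$. Let $\F$ be a family of $M\geq 2$ sets, each of size between $3$
and~$m$, with codegree at most $\Delta$. Let $|G|\geq 10M$. Assume that a quantum
algorithm with $T$ queries and $S$ qubits of memory solves the zero-sum problem for
$\F$, with error at most $\frac13$. Then
$$T\cdot S\;\geq\;\sqrt{M/\Delta}\cdot 2^{-O(\log^{2/3}M)}.$$
\end{theorem}

Grover search solves the problem with $O(\sqrt M)$ queries and $O(\log |I|+\log|G|)$
qubits. So for $\Delta=1$, polynomial $|G|$ and subpolynomial memory,
Theorem~\ref{thm:1} is tight up to a factor of $M^{o(1)}$.
The table lists three special cases. In Convolution-3SUM, the input consists of three
arrays indexed by $\mathbb{Z}_n$, and one asks whether $a_i+b_j+c_{i+j}=0$ for some $i,j$.

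\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c|c}
Problem & $M$ & $\Delta$ & $T$, with unrestricted $S$ & Theorem~\ref{thm:1}\\ \hline
Zero-weight triangle & $\binom n3$ & $1$ & $O(n^{9/7})$ & $TS\geq n^{3/2-o(1)}$\\
Convolution-3SUM & $n^2$ & $1$ & $O(n^{3/4})$ & $TS\geq n^{1-o(1)}$\\
$m$-SUM, $m\geq 3$ & $\binom nm$ & $\binom{n-2}{m-2}$ & $O(n^{m/(m+1)})$ & $TS\geq n^{1-o(1)}$
\end{tabular}
\end{center}

Theorem~\ref{thm:1} follows from Theorem~\ref{thm:2} in Section~\ref{sec:final}.
That theorem is an average-case statement, for both decision and search, and allows
any pairwise uniform distribution on the planted values.

\section{Preliminaries} \label{sec:prelim}

Let $I$ be a finite set of \emph{cells} and $\Sigma$ a finite alphabet. Unless stated
otherwise, $x$ is uniformly distributed over $\Sigma^I$. We write $R\sim p$ for a
random subset of $I$ that contains each cell independently with probability $p$.
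We write $[t]=\{1,\ldots,t\}$, and $\log$ is in base~2.

For a matrix $a$, let $|a|$ be its Frobenius norm and $|a|_\op$ its operator norm.
A \emph{contraction} is a matrix with $|a|_\op\leq 1$. The positive semidefinite
order is denoted by $\preceq$. For a matrix-valued function $u$ on $\Sigma^I$, let
$$\|u\|=\Big(\Ex_x|u(x)|^2\Big)^{1/2},\qquad \|u\|_\infty=\max_x|u(x)|.$$
Products of matrix-valued functions are taken pointwise.

Let $E_i$ be the operator that averages over $x_i$, let $\partial_i=1-E_i$, and let
$E_R=\prod_{i\in R}E_i$. The Efron--Stein decomposition is the orthogonal
decomposition $u=\sum_{D\subseteq I}u_D$, where
$u_D=\big(\prod_{i\in D}\partial_i\big)E_{I\setminus D}\,u$. For $\theta>0$, define
$$\|u\|_{[\theta]}^2=\sum_{D}e^{\theta|D|}\,\|u_D\|^2 .$$
A bound on this norm says that $u$ essentially has degree $O(1/\theta)$. The norm
increases with~$\theta$. By Cauchy--Schwarz,
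\begin{equation} \label{eq:interp}
\|u\|_{[\theta/2]}^2\leq\|u\|\cdot\|u\|_{[\theta]} .
\end{equation}
Since $z\leq e^z$ and $z^2\leq 2e^z$ for $z\geq0$,
\begin{equation} \label{eq:infl}
\sum_i\|\partial_iu\|^2\leq\theta^{-1}\|u\|_{[\theta]}^2,\qquad
\sum_{i\neq j}\|\partial_i\partial_ju\|^2\leq 2\theta^{-2}\|u\|_{[\theta]}^2 .
\end{equation}

A \emph{$p$-noisy copy} of $x$ is obtained by resampling the cells of a set $R\sim p$.
The noise operator $N_p=\Ex_{R\sim p}E_R$ averages a function over a $p$-noisy copy.
It multiplies $u_D$ by $(1-p)^{|D|}$.

\section{Proof Outline}

\subsubsection*{Computational Model}

We purify the algorithm, keeping everything that it discards in an environment that
is never touched again. The state on input $x$ is then a matrix $u(x)$. Its $2^S$
rows correspond to the memory and its columns to the environment. A \emph{block} of
$k$ consecutive queries multiplies $u(x)$ on the left by a matrix $U(x)$.
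See Section~\ref{sec:model} for the definitions.

\subsubsection*{The High-Level Approach}

We compare a uniform input with an input in which a solution is planted on a set
$e\in\F$. Let $P_eu$ consist of the Efron--Stein terms of $u$ that involve at most one
cell of $e$. The planted values are pairwise independent, so $P_eu$ cannot distinguish
the two distributions. It therefore suffices to show that the final state stays close
to its projection, on planted inputs as well as on uniform ones.

The contribution of one block to this distance is $U\cdot P_eu-P_e(Uu)$. We measure
it, over all $e$, by a quantity $\Err(U,u)$. Our aim is to show that $T$ queries
produce a total error of about $TS$. For a single query, we can bound the error only
in terms of the degree of the state, which may be as large as $T$. The main step of
the proof reduces this dependence on the degree.

\subsubsection*{From General States to Low-Degree States}

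Write $u=Ag$, where $A=(uu^*)^{1/2}$ and $g$ is a contraction. The factor $A$ is
determined by the reduced state of the memory. The factor $g$ acts on the right, so it
commutes with the block. We show that if both factors have low degree, then
$\Err(U,Ag)$ is at most a constant times $\Err(U,A)$, plus a term that grows only as
the square root of the degree of $g$.

In general, $A$ has high degree. We fix this by moving a random set of cells, of
density somewhat less than $1/k$, into the environment. The block rarely reads these
cells, and an extrapolation argument shows that we may assume it never does. The
memory has entropy at most $S$, so after this averaging its reduced state is stable
under noise of rate somewhat less than $1/(kS)$. Thus $A$ becomes close to a function
of degree about $kS$. This is the only use of the memory bound.

The resulting factorization is approximate. Its remainder has larger degree than $u$,
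but much smaller norm, so the bound that we already have suffices for it. In this way,
a bound on $\Err$ for $k$-query blocks improves its own dependence on the degree.
The improvement pays for concatenating many blocks, and we repeat the argument at the
next time scale.

\subsubsection*{Earlier Techniques}

Tracking the Efron--Stein terms that meet a certificate is the viewpoint
of~\cite{BS,BR} and of Zhandry's compressed oracles~\cite{Zhandry}. Replacing $S$ bits
of advice to a $k$-query algorithm by about $kS$ queries is the idea of
presampling~\cite{Unruh,GLLZ}, used for short outputs in~\cite{HHL}. Presampling does
not apply directly here, since $\Err$ depends on the states at several inputs and on
their purifications. Lemma~\ref{lem:smooth}(1) is a matrix form of the reverse
Poincar\'e inequality~\cite{BGL}. Lemma~\ref{lem:entropy} uses the entropy pigeonhole
argument familiar from correlation rounding~\cite{RT}. The estimate behind
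Lemma~\ref{lem:hide} is a higher-order version of the semi-classical oracle bound of
Ambainis, Hamburg and Unruh~\cite{AHU}. We prove everything that we use.

\section{Noise and Matrix-Valued Functions} \label{sec:noise}

This section does not involve algorithms. The first lemma describes a contraction
after noise is applied to it.

\begin{lemma} \label{lem:smooth}
Let $g$ be a contraction-valued function, let $0<p<1$, and let $h=N_pg$. Then $h$ is
contraction-valued, and:
\begin{enumerate}
\item At every point, $\sum_j(\partial_jh)(\partial_jh)^*\preceq p^{-1}\cdot\mathrm{Id}$.
\item For every matrix-valued $A$ of compatible size, $\|Ah\|_{[p/2]}\leq\|A\|_{[p]}$.
\end{enumerate}
\end{lemma}

\begin{proof}
An average of contractions is a contraction.

For the first property, fix $x$, and let $Y$ be the value of $g$ at a $p$-noisy copy
of $x$. Let $b_j$ indicate that cell $j$ was resampled. Define
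$$Y_j=\Ex[Y\mid b_j]-\Ex Y,\qquad \delta_j=\Ex[Y\mid b_j=0]-\Ex[Y\mid b_j=1].$$
The bits $b_j$ are independent. So Bessel's inequality, applied to $Y^*z$ for each
vector $z$, gives
$$p(1-p)\sum_j\delta_j\delta_j^*=\sum_j\Ex Y_jY_j^*\preceq\Ex YY^*\preceq\mathrm{Id}.$$
Since $\partial_jh(x)=(1-p)\delta_j$, the first property follows.

For the second property, write $w=Ah=\Ex_{R\sim p}w^R$, where $w^R=A\cdot E_Rg$. Let
$W_R=\prod_{i\in R}(E_i+\sqrt2\,\partial_i)$. The contraction $E_Rg$ does not depend
on the cells of $R$, so $W_Rw^R=(W_RA)\cdot E_Rg$. Taking norms,
$$\sum_D2^{|D\cap R|}\|w^R_D\|^2\leq\sum_D2^{|D\cap R|}\|A_D\|^2 .$$
By Cauchy--Schwarz, and since $\Ex_R2^{-|D\cap R|}=(1-p/2)^{|D|}\leq e^{-p|D|/2}$,
$$e^{p|D|/2}\,\|w_D\|^2\leq\Ex_R\Big[2^{|D\cap R|}\|w^R_D\|^2\Big].$$
Sum over $D$, and use $\Ex_R2^{|D\cap R|}=(1+p)^{|D|}\leq e^{p|D|}$.
\end{proof}

For a matrix-valued function $v$, with $A=(vv^*)^{1/2}$, define its \emph{instability} by
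$$\sigma_q(v)=\Big(\Ex|A(x)-A(x')|^2\Big)^{1/2},$$
where $x'$ is a $q$-noisy copy of $x$. We have
$\sigma_q(v)^2=2\sum_D(1-(1-q)^{|D|})\|A_D\|^2$, so $\sigma_q(v)$ increases with $q$.

For $R\subseteq I$, let $u^{(R)}$ be the function on $\Sigma^{I\setminus R}$ whose value
at $y$ consists of the matrices $|\Sigma|^{-|R|/2}u(y,z)$, for $z\in\Sigma^R$, placed
side by side. It has the same number of rows as $u$, and
\begin{equation} \label{eq:uR}
u^{(R)}(u^{(R)})^*=E_R(uu^*),\quad \|u^{(R)}\|=\|u\|,\quad
\|u^{(R)}\|_\infty\leq\|u\|_\infty,\quad \|u^{(R)}\|_{[\theta]}\leq\|u\|_{[\theta]} .
\end{equation}
The next lemma shows that if $u$ has few rows, then $u^{(R)}$ is stable for a random $R$.

\begin{lemma} \label{lem:entropy}
Let $u$ take values in matrices with $d$ rows, with $\|u\|=1$ and
$\|u\|_\infty^2\leq M$. Let $s=\ln(dM)$. Let $0<q\leq\frac12$, $p_0>0$ and $t\geq1$.
There exists $0<p\leq p_0$, with $p<1$, such that for every $\ell\in[t]$,
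$$\Ex_{R\sim 1-(1-p)^\ell}\ \sigma_q(u^{(R)})^2\;\leq\;\frac{16\,tqs}{p_0}.$$
\end{lemma}

\begin{proof}
Let $\rho_R=E_R(uu^*)$ and $\Phi(R)=\Ex_x\tr(\rho_R\ln\rho_R)$.

For numbers $\alpha\geq0$ and $\beta>0$ we have
$(\sqrt\alpha-\sqrt\beta)^2\leq\alpha\ln\alpha-\alpha\ln\beta-\alpha+\beta$.
Hence, for positive semidefinite matrices $a,b$, with the range of $a$ contained in
that of $b$,
$$|\sqrt a-\sqrt b|^2\leq\tr(a\ln a-a\ln b-a+b).$$
Indeed, each side is the sum of the corresponding scalar expression over pairs of
eigenvalues, weighted by the squared inner products of the eigenvectors.
Apply this to $\rho_R(x)$ and $\rho_{R'}(x)$, for $R\subseteq R'$. Since
$\rho_{R'}=E_{R'}\rho_R$, averaging over $x$ gives
\begin{equation} \label{eq:ent}
\|\sqrt{\rho_R}-\sqrt{\rho_{R'}}\|^2\leq\Phi(R)-\Phi(R').
\end{equation}
In particular, $\Phi$ is non-increasing. Also, $\Phi(\emptyset)\leq\ln M$ and
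$\Phi(I)\geq-\ln d$. So the function $\varphi(z)=\Ex_{R\sim1-e^{-z}}\Phi(R)$ is
non-increasing on $z\geq0$, and its values lie in an interval of length $s$.

If $x'$ is obtained from $x$ by resampling $Q\sim q$, then
$\rho_{R\cup Q}(x)=\rho_{R\cup Q}(x')$. By the triangle inequality,
Equation~\eqref{eq:ent}, and $1-q\geq e^{-2q}$,
$$\Ex_{R\sim1-e^{-z}}\sigma_q(u^{(R)})^2\leq4\big(\varphi(z)-\varphi(z+2q)\big).$$
The integral of $\varphi(z)-\varphi(z+2q)$ over any interval is at most $2qs$. Hence,
for $y$ uniform in $[p_0/2,p_0]$,
$$\Ex_y\sum_{\ell=1}^t4\big(\varphi(\ell y)-\varphi(\ell y+2q)\big)\leq\frac{16\,tqs}{p_0}.$$
Fix $y$ for which the sum is at most this bound, and take $p=1-e^{-y}$.
\end{proof}

The last lemma of this section gives an approximate factorization of a stable function.

\begin{lemma} \label{lem:factor}
Let $v$ take values in matrices with $d$ rows. Let $0<\theta\leq q\leq\frac12$, let
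$B\geq4$, and let $p=\theta/B$. We can write
$$v=\sum_{j=1}^4c_j\,\tilde A\,h_j+r,$$
where $\sum_j|c_j|=15$, and:
\begin{enumerate}
\item $\tilde A$ takes values in $d\times d$ matrices,
$\|\tilde A\|_\infty\leq\|v\|_\infty$, and $\|\tilde A\|_{[q]}\leq\|v\|$.
\item Each $h_j$ is contraction-valued, and
$\sum_i(\partial_ih_j)(\partial_ih_j)^*\preceq p^{-1}\cdot\mathrm{Id}$ at every point.
\item $\|r\|_\infty\leq16\|v\|_\infty$, and
$\|r\|_{[p/4]}\leq36B^{-2}\|v\|_{[\theta]}+22\big(\sigma_q(v)\|v\|_{[\theta]}\big)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the polar decomposition $v=Ag$ at every point, where $A=(vv^*)^{1/2}$ and $g$ is
a contraction. Note that $|A(x)|=|v(x)|$. Let $p_j=1-(1-p)^j$, so that
$p\leq p_j\leq4p\leq q$. With $(c_1,c_2,c_3,c_4)=(4,-6,4,-1)$, we have
$$\sum_jc_jN_{p_j}=1-(1-N_p)^4 .$$
Define $\tilde A=N_qA$, $h_j=N_{p_j}g$, and $r=v-\sum_jc_j\tilde Ah_j$.

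The first property holds because $N_q$ is an average and $e^q(1-q)^2\leq1$. The second
is Lemma~\ref{lem:smooth}(1). Together they give $\|r\|_\infty\leq16\|v\|_\infty$.

Next, we bound $\|r\|$. The operator $(1-N_p)^4$ multiplies $v_D$ by at most
$(p|D|)^4\leq81B^{-4}e^{\theta|D|/2}$. Also, if $x'$ is a $p_j$-noisy copy of $x$, then
$$(N_{p_j}v-\tilde Ah_j)(x)=\Ex_{x'}\big[(A(x')-\tilde A(x))\,g(x')\big].$$
The norm of this function is at most
$\sigma_{p_j}(v)+\|A-N_qA\|\leq2\sigma_q(v)$. Therefore,
$$\|r\|\leq81B^{-4}\|v\|_{[\theta]}+30\,\sigma_q(v).$$
On the other hand, Lemma~\ref{lem:smooth}(2) gives
$\|\tilde Ah_j\|_{[p/2]}\leq\|\tilde A\|_{[p_j]}\leq\|v\|$, so
$\|r\|_{[p/2]}\leq16\|v\|_{[\theta]}$. The bound on $\|r\|_{[p/4]}$ now follows from
Equation~\eqref{eq:interp}.
\end{proof}

\section{Quantum Algorithms for Planted Problems} \label{sec:model}

\subsection{Algorithms, Blocks and States}

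An algorithm with $T\geq1$ queries and $S\geq1$ qubits has a memory
$H=\mathbb{C}^d$, where $d=2^S$. It starts from a fixed state, alternates between
queries and arbitrary quantum channels on $H$, and finally measures $H$. The channels
may depend on the time step. Classical memory is counted as a part of $H$. For
$\Sigma=G$, a query is the map $|i,z,w\rangle\mapsto|i,z+x_i,w\rangle$, possibly
controlled on $w$. The following definition is more general.

\begin{definition} {\bf Blocks and States:}
A \emph{step} consists of an orthogonal decomposition $H=H_0\oplus\bigoplus_{i\in I}H_i$,
a contraction $O_0$ on $H_0$, contractions $O_i(y)$ on $H_i$ for $y\in\Sigma$, and a
contraction $V:H\to H\otimes K$, for a finite-dimensional space $K$. On input $x$, the
step applies $V\cdot O(x)$, where $O(x)=O_0\oplus\bigoplus_iO_i(x_i)$.

A \emph{$k$-query block} $U(x)$ is a composition of $k$ steps. Each step acts on $H$
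only, and leaves the spaces $K$ of the earlier steps untouched.

A \emph{state} is any function $u$ from $\Sigma^I$ to $H\otimes K'$, for a
finite-dimensional space $K'$. We view $u(x)$ as a matrix with $d$ rows. The matrix
product $Uu$ is again a state, after the spaces created by $U$ are joined to $K'$.
\end{definition}

Purify the initial state and dilate each channel to an isometry. The final state of an
algorithm is then $\psi=U\psi_0$, where $U$ is a $T$-query block and $\psi_0$ is a
constant unit vector.

\begin{lemma} \label{lem:degree}
For a $k$-query block $U$ and a state $u$, we have $\|Uu\|_\infty\leq\|u\|_\infty$ and
$\|Uu\|_{[\theta]}\leq e^{\theta k/2}\|u\|_{[\theta]}$.
\end{lemma}

\begin{proof}
The first claim holds because $U(x)$ is a contraction. For the second, let
$W_i=E_i+e^{\theta/2}\partial_i$ and $W=\prod_iW_i$, so that $\|u\|_{[\theta]}=\|Wu\|$.
The operator $W$ commutes with constant matrices. On the $H_i$-component,
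multiplication by $O_i(x_i)$ commutes with $W_j$ for all $j\neq i$. There,
$WOW^{-1}=W_iO_iW_i^{-1}$, which has norm at most $e^{\theta/2}$. The components are
orthogonal, so each step increases the norm by a factor of at most $e^{\theta/2}$.
\end{proof}

\subsection{Planted Problems}

From now on, fix integers $m,M\geq2$ and $\Delta\geq1$, and fix $d=2^S$.
All constants denoted by $C$, with or without a subscript, depend only on $m$.

\begin{definition} {\bf Planted System:}
A \emph{planted system} on $I$ is a family $\F$ of at most $M$ subsets of $I$, each of
size at most $m$, with codegree at most $\Delta$, together with a distribution $\mu_e$
on $\Sigma^e$ for every $e\in\F$. The marginal of $\mu_e$ on any set of at most two
cells must be uniform.

An input \emph{planted at $e$} has distribution $\mu_e$ on $e$, and is independently
uniform elsewhere. We write $\|u\|_e=(\Ex|u(x)|^2)^{1/2}$, where $x$ is planted at $e$.
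\end{definition}

Given $e$ and $J\subseteq e$, let $u^J=\sum_{D:\,D\cap e=J}u_D$. We say that $u$ has
\emph{$e$-degree} at most $\ell$ if $u^J=0$ whenever $|J|>\ell$.Writing $u^i$ for $u^{\{i\}}$, define the orthogonal projection
\begin{equation} \label{eq:P}
P_eu=u^\emptyset+\sum_{i\in e}u^i=\sum_{i\in e}E_{e\setminus\{i\}}u-(|e|-1)E_eu .
\end{equation}

\begin{lemma} \label{lem:planted}
For every matrix-valued function $u$:
\begin{enumerate}
\item If $u$ has $e$-degree at most $1$, then $\|u\|_e=\|u\|$.
\item If $u$ has $e$-degree at most $2$, then $\|u\|_e\leq m\|u\|$.
\item $\sum_{e\in\F}\|u-P_eu\|^2\leq\Delta\,\theta^{-2}\|u\|_{[\theta]}^2$, for every $\theta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A function that depends on at most two cells of $e$ has the same expectation under the
planted and the uniform distributions. In the first case, $|u|^2$ is a sum of such
functions. In the second case, $u$ is an orthogonal sum of at most $m^2$ terms $u^J$,
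each with $\|u^J\|_e=\|u^J\|$, and the claim follows by Cauchy--Schwarz.
The third property follows from Equation~\eqref{eq:infl}, since
$\|u-P_eu\|^2\leq\frac12\sum_{i\neq j\in e}\|\partial_i\partial_ju\|^2$.
\end{proof}

\subsection{The Error of a Block}

\begin{definition} {\bf Error:}
For a block $U$ and a state $u$, let
$$\err_e(U,u)=U\cdot P_eu-P_e(Uu),\qquad
\Err(U,u)=\Big(\frac1\Delta\sum_{e\in\F}\|\err_e(U,u)\|_e^2\Big)^{1/2}.$$
\end{definition}

Note that $\err_e$ is linear in each argument, and $\Err(U,\cdot)$ is a seminorm.

\begin{lemma} \label{lem:err}
For all blocks $U,U'$ and every state $u$:
\begin{enumerate}
\item $\Err(U,u)\leq2\sqrt M\,\|u\|$.
\item $\Err(U'U,u)\leq\Err(U,u)+\Err(U',Uu)$.
\item If $U$ is a single step and $0<\theta\leq1$, then
$\Err(U,u)\leq3m\,\theta^{-1}\|u\|_{[\theta]}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:planted}(1), both terms of $\err_e(U,u)$ have planted norm at most
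$\|u\|$. This gives the first property. The second follows from the identity
$$\err_e(U'U,u)=U'\cdot\err_e(U,u)+\err_e(U',Uu).$$
For the third, note that a single step is a sum of functions of one cell each. So
$\err_e(U,u)$ has $e$-degree at most~2. It equals $(1-P_e)(Uu)-U\cdot(1-P_e)u$. By
Lemma~\ref{lem:planted}(2),
$$\|\err_e(U,u)\|_e\leq m\big(\|(1-P_e)(Uu)\|+\|(1-P_e)u\|\big).$$
Now apply Lemma~\ref{lem:planted}(3) and Lemma~\ref{lem:degree}, and use $1+e^{1/2}<3$.
\end{proof}

\section{From General States to Low-Degree States} \label{sec:reduction}

We first show that a smooth contraction acting on the environment has a limited effect
on the error.

\begin{lemma} \label{lem:product}
Let $U$ be a $k$-query block, let $A$ be a state, and let $0<q\leq1/k$. Let $h$ be a
contraction-valued function with
$\sum_j(\partial_jh)(\partial_jh)^*\preceq p^{-1}\cdot\mathrm{Id}$ at every point. Then
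$$\Err(U,Ah)\leq2m\,\Err(U,A)+C\Big(\frac1q+\frac1{\sqrt{pq}}\Big)\|A\|_{[q]} .$$
\end{lemma}

\begin{proof}
For a matrix-valued function $F$, let $\gamma_e(F)=P_e(Fh)-P_eF\cdot P_eh$. Then
$$\err_e(U,Ah)=\err_e(U,A)\cdot P_eh+U\cdot\gamma_e(A)-\gamma_e(UA).$$
By Equation~\eqref{eq:P}, $|P_eh|_\op\leq2m$ at every point. By
Lemma~\ref{lem:degree}, $\|UA\|_{[q]}\leq2\|A\|_{[q]}$. So it suffices to prove that,
for every $F$,
\begin{equation} \label{eq:gamma}
\sum_e\|\gamma_e(F)\|_e^2\leq C\Delta\Big(\frac1{q^2}+\frac1{pq}\Big)\|F\|_{[q]}^2 .
\end{equation}
The function $\gamma_e(F)$ has $e$-degree at most~2. By Lemma~\ref{lem:planted}(2), we
may therefore bound its norm under the uniform distribution instead.

Fix $e$, and let $\beta_e=\|F-P_eF\|$. We have $P_e(F^\emptyset h)=F^\emptyset P_eh$.
For $i\in e$, the function $F^i\cdot E_{e\setminus\{i\}}h=F^i(h^\emptyset+h^i)$
depends on only one cell of $e$, so $P_e$ fixes it. Hence,
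$$\gamma_e(F)=P_e\big((F-P_eF)h\big)
+\sum_{i\in e}P_e\big(F^i(h-E_{e\setminus\{i\}}h)\big)-\sum_{i\neq j\in e}F^ih^j .$$
The first term has norm at most $\beta_e$. Since $F^i$ does not depend on the cells of
$e\setminus\{i\}$,
$$\|F^i(h-E_{e\setminus\{i\}}h)\|=\|(1-E_{e\setminus\{i\}})(F^ih)\|
\leq\sum_{j\in e\setminus\{i\}}\|F^i\,\partial_jh\|,$$
$$\|F^ih^j\|=\big\|E_{e\setminus\{i,j\}}\big(F^i\,E_i\partial_jh\big)\big\|
\leq\|F^i\,E_i\partial_jh\| .$$
Note that $\|F^i-\partial_iF\|\leq\beta_e$, and that $\partial_jh$ and
$E_i\partial_jh$ have operator norm at most~2. Thus,
$$\|\gamma_e(F)\|^2\leq C\Big(\beta_e^2+\sum_{i\neq j\in e}
\big(\|\partial_iF\cdot\partial_jh\|^2+\|\partial_iF\cdot E_i\partial_jh\|^2\big)\Big).$$

Fix a cell $i$. By the assumption on $h$,
$$\sum_j\|\partial_iF\cdot\partial_jh\|^2
=\Ex_x\tr\Big((\partial_iF)^*(\partial_iF)\sum_j(\partial_jh)(\partial_jh)^*\Big)
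\leq p^{-1}\|\partial_iF\|^2 .$$
The same bound holds with $E_i\partial_jh$ in place of $\partial_jh$, because
$(E_iY)(E_iY)^*\preceq E_i(YY^*)$ for every $Y$. Each pair of cells lies in at most
$\Delta$ sets of $\F$. So, summing over $e$ and using Equation~\eqref{eq:infl} and
Lemma~\ref{lem:planted}(3), we obtain Equation~\eqref{eq:gamma}.
\end{proof}

Next, we remove a random set of cells from the block. For $R\subseteq I$, let $U^R$ be
obtained from $U$ by replacing $O_i$ by the zero operator, in every step and for every
$i\in R$. This is a $k$-query block on the cells $I\setminus R$. The sets of $\F$ that
are disjoint from $R$ form a planted system on $I\setminus R$, with the same parameters
$m,M,\Delta$. We denote the error in that system by $\Err_R$.

\begin{lemma} \label{lem:hide}
Let $U$ be a $k$-query block and $u$ a state. Let $t\geq1$ and $0<p\leq1/(2tm)$. Then
$$\Err(U,u)\leq2\sqrt M\,(pk)^{t/2}\|u\|+2^{t+1}\max_{\ell\in[t]}
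\Big(\Ex_{R\sim1-(1-p)^\ell}\Err_R(U^R,u^{(R)})^2\Big)^{1/2}.$$
\end{lemma}

\begin{proof}
Fix $e\in\F$. Let $R_1,\ldots,R_t$ be independent random subsets of $I\setminus e$,
each containing every cell of $I\setminus e$ independently with probability $p$.
For $Z\subseteq[t]$, let $R_Z=\bigcup_{\ell\in Z}R_\ell$.

Fix an input $x$ and a unit vector in $H$. Let $\phi_{j,Z}$ be the result of applying
the first $j$ steps of $U^{R_Z}(x)$ to this vector, and let
$\chi_{j,Z}=\sum_{Z'\subseteq Z}(-1)^{|Z'|}\phi_{j,Z'}$. We claim that
\begin{equation} \label{eq:bomb}
\Ex|\chi_{j,Z}|^2\leq(jp)^{|Z|},
\end{equation}
where $0^0=1$. For $j=0$ this holds because $\chi_{0,Z}=0$ for $Z\neq\emptyset$.

Let $\Pi_i$ be the projection on $H_i$ in step $j+1$. Let
$Y_i=\{\ell:i\in R_\ell\}$ for $i\in I$, and $Y_0=\emptyset$. The component
$\Pi_i\phi_{j,Z'}$ is deleted exactly when $Z'$ meets $Y_i$. Therefore,
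$\chi_{j+1,Z}=V\,O(x)\sum_i\Pi_i\chi_{j,Z\setminus Y_i}$, and so
$$|\chi_{j+1,Z}|^2\leq\sum_i|\Pi_i\chi_{j,Z\setminus Y_i}|^2
\leq\sum_{Y\subseteq Z}\sum_i\mathbf{1}[Y\subseteq Y_i]\cdot|\Pi_i\chi_{j,Z\setminus Y}|^2 .$$
The event $Y\subseteq Y_i$ has probability at most $p^{|Y|}$, and is independent of
$\chi_{j,Z\setminus Y}$. By induction, the expectation is at most
$\sum_{Y\subseteq Z}p^{|Y|}(jp)^{|Z|-|Y|}=((j+1)p)^{|Z|}$.
This proves Equation~\eqref{eq:bomb}.

Take $j=k$ and $Z=[t]$. For $|Z'|=\ell$, the set $R_{Z'}$ is distributed as
$R\sim1-(1-p)^\ell$, conditioned on $R\cap e=\emptyset$. By convexity, we obtain
$$U=\sum_{\ell=1}^t(-1)^{\ell+1}\binom t\ell
\Ex_{R\sim1-(1-p)^\ell}\big[U^R\mid R\cap e=\emptyset\big]+\Gamma_e,$$
where $|\Gamma_e(x)|_\op\leq(pk)^{t/2}$ for every $x$. As in Lemma~\ref{lem:err}(1),
$\|\err_e(\Gamma_e,u)\|_e\leq2(pk)^{t/2}\|u\|$. The event $R\cap e=\emptyset$ has
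probability at least $1-tmp\geq\frac12$. When it occurs,
$\|\err_e(U^R,u)\|_e=\|\err_e(U^R,u^{(R)})\|_e$. Hence, for each $\ell$,
$$\frac1\Delta\sum_e\Big\|\Ex_R\big[\err_e(U^R,u)\mid R\cap e=\emptyset\big]\Big\|_e^2
\leq2\Ex_R\Err_R(U^R,u^{(R)})^2 .$$
The lemma follows by the triangle inequality.
\end{proof}

We now fix the parameters of the induction. Let $t$ be an integer with
$t^3\geq\log M$ and $2^t\geq\max(8,2m)$. Define
\begin{equation} \label{eq:param}
L=2^{t^2},\qquad B=L^2,\qquad s=\ln(dM),\qquad q_k=\frac1{L^{18}\,s\,k}.
\end{equation}
Note that $s\geq1$, $L^t\geq M$, and $L\geq\max(16t,2tm)$.

\begin{definition} {\bf $(a,b)$-Bounded Blocks:}
We say that \emph{$k$-query blocks are $(a,b)$-bounded} if
$$\Err(U,u)\leq a\,\|u\|_\infty+\frac b\theta\,\|u\|_{[\theta]}$$
for every set of cells, every planted system on it, every $k$-query block $U$, every
state $u$, and every $0<\theta\leq q_k$.
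\end{definition}

The next lemma is the main step of the proof. It reduces the second parameter from
$2^{2t^2}$ to $O(2^t)$.

\begin{lemma} \label{lem:main}
There is a constant $C_0$, depending only on $m$, such that the following holds.
If $k$-query blocks are $(a,B)$-bounded, then they are
$\big(C_02^t(a+B/q_k),\;C_02^t\big)$-bounded.
\end{lemma}

\begin{proof}
Let $q=q_k$, and fix $0<\theta\leq q$.

\subsubsection*{A Bound in Terms of Instability:}

We first show that in every planted system, for every $k$-query block $U$ and every
state~$v$,
\begin{equation} \label{eq:core}
\Err(U,v)\leq C\left(\Big(a+\frac Bq\Big)\|v\|_\infty+\frac{\|v\|_{[\theta]}}{\theta}
+\frac{B^2}{\theta}\big(\sigma_q(v)\|v\|_{[\theta]}\big)^{1/2}\right).
\end{equation}
Let $p=\theta/B$, and write $v=\sum_jc_j\tilde Ah_j+r$ as in Lemma~\ref{lem:factor}.
Both $\tilde A$ and $r$ are states.

The assumption of the lemma, applied to $r$ with parameter $p/4$, gives
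$$\Err(U,r)\leq16a\|v\|_\infty+\frac{4B^2}{\theta}
\Big(36B^{-2}\|v\|_{[\theta]}+22\big(\sigma_q(v)\|v\|_{[\theta]}\big)^{1/2}\Big).$$
Applied to $\tilde A$ with parameter $q$, it gives
$\Err(U,\tilde A)\leq(a+B/q)\|v\|_\infty$. Note that
$$\frac1{\sqrt{pq}}=\sqrt{\frac1\theta\cdot\frac Bq}\leq\frac1\theta+\frac Bq .$$
So, by Lemma~\ref{lem:product},
$$\Err(U,\tilde Ah_j)\leq2m\Big(a+\frac Bq\Big)\|v\|_\infty
+C\Big(\frac1\theta+\frac{2B}q\Big)\|v\| .$$
Since $\|v\|\leq\|v\|_\infty$ and $\|v\|\leq\|v\|_{[\theta]}$,
Equation~\eqref{eq:core} follows by the triangle inequality.

\subsubsection*{Making the State Stable:}

Let $u$ be any state. If $\sqrt M\|u\|\leq\|u\|_\infty$, then
$\Err(U,u)\leq2\|u\|_\infty$ by Lemma~\ref{lem:err}(1), and we are done. Otherwise, by
scaling, assume that $\|u\|=1$ and $\|u\|_\infty^2\leq M$.

Apply Lemma~\ref{lem:entropy} with $p_0=1/(kL)$. We obtain $p'\leq1/(kL)$ such that,
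for every $\ell\in[t]$ and $R\sim1-(1-p')^\ell$,
$$\Ex_R\sigma_q(u^{(R)})^2\leq16\,tqs\,kL=16\,t\,L^{-17}\leq B^{-8}.$$
Thus, $\Ex_R\sigma_q(u^{(R)})\leq B^{-4}\leq B^{-4}\|u\|_{[\theta]}$.
Apply Equation~\eqref{eq:core} to $U^R$ and $u^{(R)}$. By Equation~\eqref{eq:uR},
$$\Big(\Ex_R\Err_R(U^R,u^{(R)})^2\Big)^{1/2}
\leq C\left(\Big(a+\frac Bq\Big)\|u\|_\infty+\frac2\theta\|u\|_{[\theta]}\right).$$
Finally, apply Lemma~\ref{lem:hide} with $p'$. Its first term is at most
$2\sqrt M\,L^{-t/2}\leq2\|u\|_\infty$. Since $B/q\geq1$, the lemma follows.
\end{proof}

\section{Time-Space Lower Bounds for Planted Problems} \label{sec:final}

Let $t$ be the smallest integer with $t^3\geq\log M$ and $2^t\geq\max(8,2m,2C_0)$,
and let $L,B,s,q_k$ be as in Equation~\eqref{eq:param}. Then $L=2^{O(\log^{2/3}M)}$.
We first apply Lemma~\ref{lem:main} at all time scales.

\begin{lemma} \label{lem:scales}
For every integer $j\geq0$, the $L^j$-query blocks are $(a_j,B)$-bounded, where
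$a_j=4^{tj}L^{20}s\,L^j$.
\end{lemma}

\begin{proof}
For $j=0$, this follows from Lemma~\ref{lem:err}(3), since $3m\leq B$.

Assume the claim for $j$, and let $k=L^j$. We have $B/q_k=L^{20}sk\leq a_j$ and
$2C_0\leq2^t$. So, by Lemma~\ref{lem:main}, $k$-query blocks are
$(4^ta_j,\,4^t/2)$-bounded.

Write an $Lk$-query block as $U=U_L\cdots U_1$, where each $U_i$ makes $k$ queries.
Let $u$ be a state, and let $\theta\leq q_{Lk}$. Then $\theta\leq q_k$ and
$\theta Lk\leq1$. By Lemma~\ref{lem:degree}, the states $u_i=U_{i-1}\cdots U_1u$ satisfy
$\|u_i\|_\infty\leq\|u\|_\infty$ and $\|u_i\|_{[\theta]}\leq2\|u\|_{[\theta]}$.
By Lemma~\ref{lem:err}(2),
$$\Err(U,u)\leq\sum_{i=1}^L\Err(U_i,u_i)
\leq L\,4^ta_j\|u\|_\infty+\frac{L\,4^t}{\theta}\|u\|_{[\theta]} .$$
This proves the claim for $j+1$, as $L\,4^ta_j=a_{j+1}$ and $L\,4^t\leq L^2=B$.
\end{proof}

\begin{theorem} \label{thm:2}
Consider a planted system with exactly $M\geq2$ sets, each of size at most $m$, and
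with codegree at most $\Delta$. Consider a quantum algorithm with $T$ queries and $S$
qubits of memory. Let
$$\eta=2^{C\log^{2/3}M}\cdot S\,T\,\sqrt{\Delta/M},$$
where $C$ is a sufficiently large constant that depends only on $m$.
Let $e$ be uniformly distributed over $\F$. Then:
\begin{enumerate}
\item The algorithm's acceptance probabilities on a uniform input and on an input
planted at $e$ differ by at most $\eta$.
\item On an input planted at $e$, the algorithm outputs $e$ with probability at most
$\eta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $T\leq M$, as otherwise $\eta\geq1$. Let $\psi=U\psi_0$ be the final
state. Let $k=L^j$ be the smallest power of $L$ that is at least $T$. Then $j\leq t$ and
$k\leq LT$. By adding identity steps, we view $U$ as a $k$-query block.

Since $\psi_0$ is constant, $\err_e(U,\psi_0)=\psi-P_e\psi$, and all the norms of
$\psi_0$ equal~1. By Lemma~\ref{lem:scales} with $\theta=q_k$, and since
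$4^{tj}\leq L^2$,
$$\Big(\frac1\Delta\sum_e\|\psi-P_e\psi\|_e^2\Big)^{1/2}
\leq(L^{22}+L^{20})\,s\,k\leq L^{24}sT .$$
By Lemma~\ref{lem:planted}(3) and Lemma~\ref{lem:degree}, with $\theta=1/T$,
$$\Big(\frac1\Delta\sum_e\|\psi-P_e\psi\|^2\Big)^{1/2}\leq2T .$$
Let $\kappa_e=\|\psi-P_e\psi\|_e+\|\psi-P_e\psi\|$. Since $s\leq S+\log M\leq SL$,
\begin{equation} \label{eq:kappa}
\Big(\Ex_e\kappa_e^2\Big)^{1/2}\leq2L^{25}\,S\,T\,\sqrt{\Delta/M}.
\end{equation}

Let $\Pi$ be any fixed contraction on $H$. By Lemma~\ref{lem:planted}(1),
$\|\Pi P_e\psi\|_e=\|\Pi P_e\psi\|$. Hence,
\begin{equation} \label{eq:close}
\big|\,\|\Pi\psi\|_e-\|\Pi\psi\|\,\big|\leq\kappa_e .
\end{equation}
For the first property, let $\Pi$ be the square root of the accepting operator of the
final measurement. The two acceptance probabilities are $\|\Pi\psi\|^2$ and
$\Ex_e\|\Pi\psi\|_e^2$. By Equation~\eqref{eq:close}, they differ by at most
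$2\Ex_e\kappa_e$.

For the second property, let $\Pi_e$ be the square root of the measurement operator for
the output $e$, so that $\sum_e\|\Pi_e\psi\|^2\leq1$. By Equation~\eqref{eq:close},
$$\Big(\Ex_e\|\Pi_e\psi\|_e^2\Big)^{1/2}\leq\frac1{\sqrt M}+\Big(\Ex_e\kappa_e^2\Big)^{1/2}.$$
By Equation~\eqref{eq:kappa}, both bounds are at most $L^{26}ST\sqrt{\Delta/M}\leq\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Let $\Sigma=G$, and let $\mu_e$ be uniform over the assignments to $e$ that sum to zero.
Since $|e|\geq3$, any two of these values are independent and uniform. So this is a
planted system. Every planted input has a zero sum, and is accepted with probability at
least $\frac23$. A uniform input has a zero sum with probability at most
$M/|G|\leq\frac1{10}$, and is accepted with probability at most $\frac13+\frac1{10}$.
By Theorem~\ref{thm:2}, $\eta\geq\frac15$, which is the claimed bound.
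\end{proof}

\end{document}
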